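# The restart length needed by GMRES with limited memory preconditioners for symmetric indefinite problems

Claude

*Autonomous unpublished manuscript*

SUMMARY

Gratton, Mercier, Tardieu and Vasseur have analyzed the spectrum produced by limited memory preconditioners (LMP) for a symmetric indefinite matrix $A$, and have used them with restarted GMRES. We determine how far this analysis can be strengthened to a convergence guarantee. We assume exact arithmetic, right preconditioning, a zero initial guess, $\|A\|_2\le 1$ and $\|A^{-1}\|_2\le\kappa$. Without the LMP, restart length two always gives convergence. For the LMP built from $k\ge2$ Lanczos Ritz vectors, we prove that the least restart length guaranteeing convergence differs from $\kappa\ln 2$ by less than 4. The lower bound comes from explicit matrices on which the method stalls for an open set of right-hand sides. With two Ritz vectors, this happens even though the eigenvalues interlace and the perturbation term of the existing analysis is zero. Projecting the vectors onto the positive and negative invariant subspaces still leaves a threshold of order $\kappa$. For $k\ge2$ arbitrary vectors the threshold is of order $\kappa+k$, and for positive definite matrices it is within 2 of $\frac12\sqrt\kappa\,\ln2$.

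KEY WORDS: limited memory; preconditioners; restarted GMRES; Ritz vectors; stagnation; symmetric indefinite matrices

## 1. INTRODUCTION

When several linear systems with the same or nearby matrices are solved in turn, vectors computed during the first solve can be used to precondition the others. For positive definite matrices, preconditioners of this kind based on quasi-Newton formulas were developed by Morales and Nocedal [1] and by Gratton, Sartenaer and Tshimanga [2]. Gratton, Mercier, Tardieu and Vasseur [3] have extended the limited memory preconditioner $H$ to symmetric indefinite matrices $A$. They prove that $AH$ has a real spectrum. They obtain interlacing with the spectrum of $A$ when each stored vector lies in the positive or the negative invariant subspace. For Ritz vectors, they identify a scalar $\tau$ that bounds the distance between the remaining eigenvalues and those of an orthogonal compression of $A$.

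As $H$ may be indefinite, the experiments in [3] use it as a right preconditioner for GMRES(30) [4], with a zero initial guess. Substantial savings are reported, but no convergence theorem is given. The question is not settled by the spectral results, because $AH$ is in general not symmetric.

For general matrices, eigenvalues do not determine the behaviour of GMRES [5], and this remains true with restarts [6, 7]. Zavorin, O'Leary and Elman [8] have studied the equations of stagnation, and Embree [9] has treated restarted GMRES on small examples as a dynamical system. In the other direction, the method converges if some polynomial in the matrix, vanishing at zero and of degree at most the restart length, has a positive definite symmetric part [10, 11]. Closer to our setting, Cai and Zou [12] have observed that additive Schwarz preconditioning can destroy definiteness in the Euclidean inner product, and Gaul, Gutknecht, Liesen and Nabben [13] have analyzed breakdowns of deflated minimal residual methods. To our knowledge, no earlier work gives the restart length needed with an LMP. The general constructions [5–7] do not impose the form $AH$ or control the conditioning of $A$.

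Our objective is to find this restart length for matrices with $\|A\|_2\le1$ and $\|A^{-1}\|_2\le\kappa$. For at least two Ritz vectors it is $\kappa\ln2+O(1)$. The upper bound holds whatever the value of $\tau$, whereas the lower bound is attained with $\tau=0$ and with interlacing. Hence neither property improves the worst case by more than a bounded number of steps per cycle.

The paper is organized as follows. Section 2 recalls the preconditioners. Section 3 proves a sufficient restart length and then constructs the examples. Section 4 collects the resulting thresholds and discusses scaling and the initial guess. Section 5 concludes.

## 2. LIMITED MEMORY PRECONDITIONERS AND RESTARTED GMRES

### 2.1. Notation

All matrices are real. We write $\|\cdot\|$ for the Euclidean norm, $\Lambda(\cdot)$ for the spectrum, $\preceq$ for the semidefinite order and $(x;y)$ for a stacked vector. The vector of ones is $\mathbf 1$. For $\kappa>1$, let $\mathcal A_\kappa$ be the set of symmetric matrices, of any order, with $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$. We set

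$$\delta=\frac1\kappa,\qquad q=\frac{1-\delta}{1+\delta},\qquad \nu=\frac{\ln2}{\ln(1/q)},$$

so that $q^{-\nu}=2$. Because $\delta<\frac12\ln(1/q)<\delta/(1-\delta^2)$, we have

$$(\kappa-\delta)\ln2<2\nu<\kappa\ln2. \tag{1}$$

### 2.2. Limited memory preconditioners

**Definition 1**
Let $A$ be symmetric and nonsingular of order $N$, and let $S\in\mathbb R^{N\times k}$ be such that $S^TAS$ is nonsingular. The associated LMP [2, 3] is

$$H=P^TP+S(S^TAS)^{-1}S^T,\qquad P=I-AS(S^TAS)^{-1}S^T.$$

The matrix $H$ depends on $S$ only through its range $\mathscr S$. Two choices are analyzed in [3].

We speak of *projected vectors* if $k_+$ columns of $S$ lie in the positive invariant subspace of $A$ and the other $k_-$ lie in the negative one. By [3, Theorem 5], $AH$ then has $k$ eigenvalues equal to 1, and its other positive and negative eigenvalues $\mu_j^\pm$ satisfy

$$\sigma_j^\pm\le\mu_j^\pm\le\sigma^\pm_{j+k_\pm}. \tag{2}$$

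Here $\sigma_j^\pm$ are the positive and negative eigenvalues of $A$, and each list is nondecreasing.

In the *Ritz-LMP*, the columns $s_i$ are $k$ orthonormal Ritz vectors, with nonzero Ritz values $\theta_i$, from a Krylov space $\mathcal K_l(A,b_1)=\operatorname{span}\{b_1,\dots,A^{l-1}b_1\}$. Their residuals are all multiples of one vector. The scalar of [3, Corollary 2] can be written as

$$\tau=\sum_{i=1}^k\frac{\|As_i-\theta_is_i\|^2}{\theta_i}. \tag{3}$$

### 2.3. Restarted GMRES

Let $\mathcal P_\ell^0$ be the space of real polynomials of degree at most $\ell$ that vanish at zero. One cycle of GMRES($\ell$) for a matrix $T$ replaces the residual $r$ by the shortest vector $r-f(T)r$ with $f\in\mathcal P_\ell^0$. With right preconditioning and a zero initial guess, $T=AH$ and the first residual is the right-hand side $b$. Arithmetic is exact throughout.

**Definition 2**
The critical restart length $\ell_*$ of a class of pairs $(A,S)$ is the least $\ell\ge1$ such that GMRES($\ell$) for $AH$ converges for every pair in the class and every $b$.

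For comparison, take $T=A\in\mathcal A_\kappa$ and $f(\lambda)=\lambda^2$. This choice shows that every cycle of unpreconditioned GMRES(2) multiplies the residual norm by at most $1-\delta^2$.

## 3. CONVERGENCE AND STAGNATION OF THE RESTARTED METHOD

### 3.1. Structure of AH

We work in an orthonormal basis whose first $k$ vectors span $\mathscr S$, and partition $A$ accordingly. Set

$$U=A_{21}A_{11}^{-1},\qquad M=A_{22}-UA_{11}U^T,\qquad L=\begin{pmatrix}I&0\\U&I\end{pmatrix}.$$

The spectral results of [3] concern $M$, and part (a) below is a form of their Theorem 2. We also need a bound on $U$.

**Lemma 1**
The following properties hold.

(a) $AH=L\operatorname{diag}(I,M)L^{-1}$.

(b) $I+UU^T\preceq\|A^{-1}\|^2M^2$. If $A$ is positive definite, then $I+UU^T\preceq\|A^{-1}\|M$.

(c) Let $\|A\|\le1$, and let $d$ be the number of eigenvalues of $M$ outside $[-1,1]$. Then $d\le k$ in general and $d\le1$ for the Ritz-LMP. If $A$ is definite or the vectors are projected, then $d=0$.

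*Proof*
We have $A=L\operatorname{diag}(A_{11},M)L^T$. The first block row of $P$ is zero and the second is $[-U,I]$. Hence $H=L^{-T}\operatorname{diag}(A_{11}^{-1},I)L^{-1}$, which gives (a). Next,

$$A^{-1}=\operatorname{diag}(A_{11}^{-1},0)+[-U,I]^TM^{-1}[-U,I].$$

Its second block row is $M^{-1}[-U,I]$, which therefore has norm at most $\|A^{-1}\|$. In the positive definite case, the same formula gives $\|M^{-1/2}[-U,I]\|^2\le\|A^{-1}\|$. These two bounds are (b).

Finally, $\|A_{22}\|\le1$ and $M-A_{22}$ is symmetric of rank at most $\operatorname{rank}A_{21}$. Weyl's inequalities give $d\le\operatorname{rank}A_{21}$. This rank is at most $k$, and at most one for Ritz vectors. A Schur complement of a definite matrix has norm at most that of the matrix. For projected vectors, $M$ is a direct sum of two such Schur complements. □

### 3.2. A sufficient restart length

We use the polynomial criterion of [10, 11]. The constant $\ln2$ enters through the next lemma.

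**Lemma 2**
There is a real polynomial $p$ of degree at most $\lceil\nu\rceil$ such that $p(0)>1$, $p(1)=0$ and

$$p(\xi)+\tfrac14(\kappa^2\xi-1)\,p(\xi)^2\le1\qquad\text{for }\xi\in[\delta^2,1]. \tag{4}$$

*Proof*
Let $n=\lceil\nu\rceil$. Substitute $\xi=\delta^2+(1-\delta^2)\sin^2\phi$ and $t=\sqrt{\kappa^2-1}\,\sin\phi$, so that $t^2=\kappa^2\xi-1$. For a parameter $\eta\in(0,1]$, put

$$w=\frac{2\eta\cos\phi\,\sin n\phi}{t},\qquad p=2w\cos n\phi-w^2.$$

Both $\cos\phi\sin(2n\phi)/\sin\phi$ and $\cos^2\phi\sin^2(n\phi)/\sin^2\phi$ are polynomials of degree $n$ in $\sin^2\phi$ that vanish at $\phi=\pi/2$. Thus $p$ is a polynomial in $\xi$ of degree at most $n$, and $p(1)=0$.

Let $0<\phi\le\pi/2$, $c=\eta\cos\phi$ and $s=\sin n\phi$. Then

$$1+\tfrac12t^2p=(1-2c^2s^2)+t\,(2cs\cos n\phi),$$

$$(1-2c^2s^2)^2+(2cs\cos n\phi)^2=1-4c^2s^4(1-c^2)\le1.$$

The Cauchy–Schwarz inequality gives $(1+\frac12t^2p)^2\le1+t^2$. This is (4) for $\xi>\delta^2$, and the endpoint follows by continuity.

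The point $\xi=0$ corresponds to $\phi=\mathrm i\gamma$ with $e^{2\gamma}=1/q$. There $t=\mathrm i$, $w=2\eta\cosh\gamma\sinh n\gamma$ and

$$p(0)-1=(e^{n\gamma}-w)(w-e^{-n\gamma}).$$

Since $e^{2n\gamma}\ge2$, the choice $\eta=1$ gives $w>2\sinh n\gamma\ge e^{-n\gamma}$. Hence some $\eta\in(0,1]$ gives $e^{-n\gamma}<w<e^{n\gamma}$, and then $p(0)>1$. □

**Theorem 1**
Let $H$ be given by Definition 1, and assume one of the following.

(a) $A\in\mathcal A_\kappa$ and $\ell\ge2\lceil\nu\rceil+2d$, with $d$ as in Lemma 1.

(b) $A\in\mathcal A_{\kappa^2}$ is positive definite and $\ell\ge\lceil\nu\rceil$.

Then every cycle of GMRES($\ell$) for $AH$ multiplies the residual norm by at most $\vartheta$, where $\vartheta<1$ depends only on $\kappa$.

*Proof*
Let $j=2$ in case (a) and $j=1$ in case (b), and put $Y=M^j$. Lemma 1 gives $I+UU^T\preceq\kappa^2Y$, so $\Lambda(Y)\subset[\delta^2,\infty)$. With $p$ from Lemma 2, define

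$$\tilde p(\xi)=p(\xi)\prod_i(1-\xi/\xi_i),$$

where the $\xi_i$ are the $d$ eigenvalues of $Y$ larger than 1. The product takes values in $[0,1]$ on $[0,1]$. For fixed $\xi\ge\delta^2$, the values of $p(\xi)$ allowed by the inequality in (4) form an interval containing zero. Therefore $\tilde p$ satisfies this inequality at every eigenvalue of $Y$.

Put $Q=\tilde p(Y)$. Since $\tilde p(1)=0$, Lemma 1(a) yields

$$B:=\tilde p\big((AH)^j\big)=\begin{pmatrix}0&0\\-QU&Q\end{pmatrix}.$$

For $r=(x;y)$ we obtain

$$\begin{aligned}
r^TBr&\le\|x\|^2+y^TQy+\tfrac14\|U^TQy\|^2\\
&\le\|x\|^2+y^T\big(Q+\tfrac14Q(\kappa^2Y-I)Q\big)y\le\|r\|^2.
\end{aligned}$$

Moreover, $\|B\|^2\le\kappa^2\|QYQ\|\le\kappa^2\max_{[\delta^2,1]}p^2$.

The matrix $F=p(0)I-B$ equals $f(AH)$ for some $f\in\mathcal P_\ell^0$. It satisfies $r^TFr\ge(p(0)-1)\|r\|^2$ and $\|F\|\le C$, with $C$ depending only on $\kappa$. Consequently,

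$$\min_{t\in\mathbb R}\|r-tFr\|^2\le\Big(1-\frac{(p(0)-1)^2}{C^2}\Big)\|r\|^2,$$

which completes the proof. □

### 3.3. Attracting stagnation vectors

Stagnation for one right-hand side might disappear under a small perturbation. We therefore construct examples with a stronger property.

**Definition 3**
A vector $r_*\ne0$ is an attracting stagnation vector of order $\ell$ for $T$ if, for every nonzero $f\in\mathcal P^0_\ell$,

$$r_*^Tf(T)r_*=0\qquad\text{and}\qquad|r_*^Tf(T)^2r_*|<\|f(T)r_*\|^2. \tag{5}$$

The equality is the usual stagnation condition [8]. The inequality makes the fixed point stable in the dynamical picture of [9]. If (5) holds, it also holds for every smaller order, and for $(r_*;0)$ and any matrix $\operatorname{diag}(T,T')$.

**Lemma 3**
Let $r_*$ be an attracting stagnation vector of order $\ell$ for $T_*$.

(a) For every $\varepsilon>0$ there is a neighbourhood of $r_*$ such that, for each $b$ in it, all residuals of GMRES($\ell$) for $T_*$ have norm at least $(1-\varepsilon)\|b\|$.

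(b) Every matrix sufficiently close to $T_*$ has an attracting stagnation vector of order $\ell$.

*Proof*
For a pair $(T,r)$, let

$$W=[Tr,\dots,T^\ell r],\quad g=W^Tr,\quad\Gamma=W^TW,\quad\Omega=(r^TT^{i+j}r)_{i,j=1}^\ell.$$

Condition (5) says that $g=0$ and $\Gamma\pm\Omega\succ0$. The second property holds on a neighbourhood of $(T_*,r_*)$. There, one cycle maps $r$ to $r'=r-h$ with $h=W\Gamma^{-1}g$. Expanding $g_i'=(r-h)^TT^i(r-h)$ and using $W^Th=g$ gives

$$g'=-\Omega\Gamma^{-1}g+(h^TT^ih)_{i=1}^\ell.$$

Use the norm $|g|=\|\Gamma_*^{-1/2}g\|$, where a star denotes the value at $(T_*,r_*)$. In this norm, $\Omega_*\Gamma_*^{-1}$ has operator norm $\|\Gamma_*^{-1/2}\Omega_*\Gamma_*^{-1/2}\|<1$. The last term above is $O(|g|^2)$, and $g_*=0$. Hence there are $R,C>0$ and $\zeta<1$ such that

$$\Gamma\pm\Omega\succ0,\qquad|g'|\le\zeta|g|,\qquad\|r'-r\|\le C|g|$$

whenever $\|T-T_*\|\le R$ and $\|r-r_*\|\le R$.

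For $(T,b)$ close to $(T_*,r_*)$, the number $e=C|g(T,b)|/(1-\zeta)$ satisfies $\|b-r_*\|+e\le R$ and $e\le\varepsilon\|b\|$. By induction, the residuals at the ends of all cycles stay within distance $e$ of $b$. Residual norms do not increase within a cycle, so (a) follows. The end-of-cycle residuals also converge, and their limit satisfies $g=0$ and $\Gamma\pm\Omega\succ0$. This proves (b). □

We now give a way of producing such vectors for $AH$. A symmetric matrix $D$ and a vector $z$ form an *admissible pair* if

$$\|D\|<1\qquad\text{and}\qquad\Delta:=z^TD(I-D)(I+D)^{-1}z>0.$$

With $w=(D-I)z$, a direct calculation gives

$$z^TD(I-D)z=\Delta+w^TD^2(I-D^2)^{-1}w. \tag{6}$$

For an admissible pair this number is positive. We denote it by $\alpha^2$, with $\alpha>0$, and set $u=w/\alpha$.

**Lemma 4**
Let $U$ and $M$ be as in Section 3.1, and let $(D,z)$ be an admissible pair with $DM=MD$. Assume that

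(i) $z,Mz,\dots,M^\ell z$ are linearly independent;

(ii) $z^TDM^jz=0$ for $1\le j\le\ell$;

(iii) $Ux=(D-I)z$ for some $x$ with $\|x\|=\alpha$.

Then $r_*=(x;Dz)$ is an attracting stagnation vector of order $\ell$ for $AH$.

*Proof*
Put $T=AH$ and $y=Dz$. By (iii), $L^{-1}r_*=(x;z)$ and $\|r_*\|^2=y^Tz$. We scale $x$ and $z$ so that $\|r_*\|=1$.

Let $0\ne f\in\mathcal P_\ell^0$, $g=f-f(1)$ and $v=g(M)z$. Assumption (i) gives $v\ne0$, and (ii) gives $y^Tv=g(0)=-f(1)$. Because $g(1)=0$, Lemma 1(a) yields $g(T)r_*=(0;v)$ and $g(T)^2r_*=(0;g(M)v)$. Thus

$$f(T)r_*=(0;v)-(y^Tv)\,r_*,$$

which is orthogonal to $r_*$. Furthermore,

$$\|f(T)r_*\|^2=\|v\|^2-(y^Tv)^2,\qquad r_*^Tf(T)^2r_*=v^TDv-(y^Tv)^2.$$

The difference of these two numbers is $v^T(I-D)v>0$. By the Cauchy–Schwarz inequality, their sum satisfies

$$v^T(I+D)v-2(y^Tv)^2\ge\big(1-2y^T(I+D)^{-1}y\big)\,v^T(I+D)v.$$

Since $1=z^TDz$, the factor in parentheses equals $\Delta>0$. This proves (5). □

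The next lemma realizes prescribed blocks $U$ and $M$ by a matrix with a controlled spectrum.

**Lemma 5**
Let $\epsilon>0$, $\epsilon I\prec X\prec I$ and

$$\epsilon\,u^T(X-\epsilon I)^{-1}(I-X)^{-1}u<1. \tag{7}$$

Then there is $\beta>0$ such that

$$G=\begin{pmatrix}\beta&\beta u^T\\\beta u&X+\beta uu^T\end{pmatrix}$$

has its spectrum in $(\epsilon,1)$. The eigenvalues of $X$ interlace those of $G$. For $A=G$ and $S=e_1$, we have $U=u$ and $M=X$.

*Proof*
The last assertion is immediate, and it shows that $G$ is positive definite. Interlacing holds because $G$ is a positive semidefinite rank-one update of $\operatorname{diag}(0,X)$. By the determinant formula for such updates, an eigenvalue $\lambda\notin\Lambda(X)$ of $G$ satisfies $\psi(\lambda)=1/\beta$, where

$$\psi(\lambda)=\lambda^{-1}-u^T(X-\lambda I)^{-1}u.$$

This function decreases on $(0,\epsilon]$ and on $[1,\infty)$. Also $\psi(1)>0$ and, by (7),

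$$\psi(\epsilon)-\psi(1)=(1-\epsilon)\big(\epsilon^{-1}-u^T(X-\epsilon I)^{-1}(I-X)^{-1}u\big)>0.$$

It suffices to choose $\psi(1)<1/\beta<\psi(\epsilon)$. □

### 3.4. Stagnation with the Ritz limited memory preconditioner

Let $a=(1-\delta)/2$ and $c=(1+\delta)/2$, so that $q=a/c$. Our main example is built from the symmetric matrix $K$ of order $n$ with entries

$$K_{ij}=\begin{cases}a&\text{if }i+j=n+1,\\-c&\text{if }i+j=n+2,\\0&\text{otherwise.}\end{cases}$$

**Lemma 6**
Let $1\le n\le\nu-\frac12$. Then the following properties hold.

(a) $K^2$ is an unreduced tridiagonal matrix and $\delta^2I\prec K^2\prec I$.

(b) The pair $D=\delta K^{-1}$, $z=e_1$ is admissible, and $z^TDK^{2j}z=0$ for $1\le j\le n-1$.

(c) The associated vector $u$ satisfies (7) with $X=K^2$ and $\epsilon=\delta^2$.

*Proof*
For $v\in\mathbb R^n$, set $v_{n+1}=0$. Then $\|Kv\|^2=\sum_{j=1}^n(av_j-cv_{j+1})^2$, so $K^2$ is tridiagonal with off-diagonal entries $-ac$. Expanding the squares gives

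$$\|Kv\|^2-\delta^2\|v\|^2=ac\sum_{j=1}^n(v_j-v_{j+1})^2-c\delta v_1^2, \tag{8}$$

$$\|v\|^2-\|Kv\|^2=ac\sum_{j=1}^n(v_j+v_{j+1})^2+cv_1^2. \tag{9}$$

We have $v_1^2\le n\sum_j(v_j-v_{j+1})^2$. Also $n\delta<a$, because $1+n\delta/a\le(1+\delta/a)^n=q^{-n}<2$. Hence (8) and (9) are positive for $v\ne0$. This proves (a), and it shows that $\|D\|<1$.

For a rational function $h(\lambda)$, write $\langle h\rangle=e_1^Th(K)e_1$. The definition of $K$ gives

$$K(1,q,\dots,q^{n-1})^T=cq^ne_1,\qquad(K+\delta I)\mathbf 1=ce_1,$$

and (9) gives $I-K^2\succeq ce_1e_1^T$. Therefore

$$\Big\langle\frac1\lambda\Big\rangle=\frac{q^{-n}}c,\qquad\Big\langle\frac1{\lambda+\delta}\Big\rangle=\frac1c,\qquad\Big\langle\frac1{1-\lambda^2}\Big\rangle\le\frac1c. \tag{10}$$

It follows that

$$\Delta=\delta\Big\langle\frac2{\lambda+\delta}-\frac1\lambda\Big\rangle=\frac\delta c\,(2-q^{-n}).$$

This is the same threshold $q^{-n}=2$ as in Lemma 2. Our assumption on $n$ gives $2-q^{-n}\ge2-2\sqrt q>1-q=\delta/c$. Since $\nu\ge\frac32$, we also have $q\ge2^{-2/3}>0.62$, so $a/c^2=q(1+q)>1$. Thus

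$$\Delta>\delta^2/c^2>\delta^2/a, \tag{11}$$

and the pair is admissible. Since $Ke_1=ae_n$, we have $z^TDK^{2j}z=\delta a\,e_1^T(K^2)^{j-1}e_n$. This vanishes for $1\le j\le n-1$ because $K^2$ is tridiagonal. Property (b) follows.

For (c), note that $D^2(I-D^2)^{-1}=\delta^2(K^2-\delta^2I)^{-1}$ and $(I-K^2)^{-1}=I+K^2(I-K^2)^{-1}$. Relation (6) then gives

$$\delta^2w^T(K^2-\delta^2I)^{-1}(I-K^2)^{-1}w=\alpha^2-\Delta+\delta^2\langle h\rangle, \tag{12}$$

where

$$h(\lambda)=\frac{\lambda-\delta}{(\lambda+\delta)(1-\lambda^2)}=-\frac{2\delta}{(1-\delta^2)(\lambda+\delta)}+\frac q{2(1-\lambda)}+\frac1{2q(1+\lambda)}.$$

By (10), the first term contributes a negative amount to $\langle h\rangle$. On $(-1,1)$, the sum of the other two is at most $1/(q(1-\lambda^2))$. Hence $\langle h\rangle\le1/(qc)=1/a$. By (11), the right-hand side of (12) is less than $\alpha^2$. Division by $\alpha^2$ gives (7). □

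We can now state the main lower bound.

**Theorem 2**

(a) Let $1\le\ell\le2\nu-3$. There is an indefinite $A\in\mathcal A_\kappa$ of order $2\lfloor\ell/2\rfloor+4$ and a Ritz-LMP with $k=l=2$ such that $AH$ has an attracting stagnation vector of order $\ell$. In addition, $\tau=0$ and the interlacing inequalities (2) hold with $k_+=k_-=1$.

(b) Let $1\le\ell\le\nu-\frac32$. There is a positive definite $A\in\mathcal A_{\kappa^2}$ and an LMP with $k=1$ such that $AH$ has an attracting stagnation vector of order $\ell$.

*Proof*
Take $n=\lfloor\ell/2\rfloor+1$ in case (a) and $n=\ell+1$ in case (b). In both cases $n\le\nu-\frac12$. Let $K,D,\alpha,u$ be as in Lemma 6, and let $\beta,G$ be given by Lemma 5 with $X=K^2$ and $\epsilon=\delta^2$.

For (b), take $A=G$ and $S=e_1$, so that $M=K^2$ and $U=u$. Since $K^2$ is unreduced tridiagonal, the vectors $e_1,K^2e_1,\dots,K^{2n-2}e_1$ are independent. Lemma 4 applies with $z=e_1$ and $x=\alpha$.

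For (a), define

$$F=\begin{pmatrix}\sqrt\beta&0\\\sqrt\beta\,u&K\end{pmatrix},\qquad A=\begin{pmatrix}0&F\\F^T&0\end{pmatrix}.$$

Since $FF^T=G$, the eigenvalues of $A$ are the positive and negative square roots of those of $G$. Thus $A\in\mathcal A_\kappa$ and $\|A\|<1$.

Let $b_1=(e_1;0)$. Then $Ab_1=\sqrt\beta\,(0;e_1)$, so $\mathscr S=\mathcal K_2(A,b_1)$ is spanned by two coordinate vectors. Ordering these first, we find

$$A_{11}=\sqrt\beta\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad A_{21}=\sqrt\beta\begin{pmatrix}0&u\\0&0\end{pmatrix},\quad U=\begin{pmatrix}u&0\\0&0\end{pmatrix},\quad M=A_{22}=\begin{pmatrix}0&K\\K&0\end{pmatrix}.$$

The Ritz values are $\pm\sqrt\beta$, and the two Ritz residuals have equal norms. Hence $\tau=0$ by (3). The eigenvalues of $M$ are the positive and negative square roots of those of $K^2$, so Lemma 5 gives (2).

We apply Lemma 4 to the admissible pair $\hat D=\operatorname{diag}(D,D)$, $\hat z=(e_1;0)$, with $x=(\alpha;0)$. The matrix $\hat D$ commutes with $M$, and (iii) holds. Moreover,

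$$M^{2j}\hat z=(K^{2j}e_1;0),\qquad M^{2j+1}\hat z=(0;K^{2j+1}e_1).$$

As $K$ is nonsingular, the vectors $\hat z,\dots,M^{2n-1}\hat z$ are independent. By Lemma 6(b), $\hat z^T\hat DM^j\hat z=0$ for $1\le j\le2n-1$. Since $\ell\le2n-1$, assumptions (i) and (ii) hold. □

In [3], the Ritz vectors come from the solution of a first system, and those with Ritz values of smallest modulus are kept. The failure persists under this rule, however accurately the first system is solved.

**Corollary 1**
Let $1\le\ell\le2\nu-3$, $2\le k\le l$, $l\ge3$ and $\varepsilon>0$. There are an indefinite $A\in\mathcal A_\kappa$ and a vector $b_1$ with the following properties.

(a) After $l$ steps, unrestarted and unpreconditioned GMRES for $Ax=b_1$ has relative residual below $\varepsilon$.

(b) For the Ritz-LMP built from the $k$ Ritz values of smallest modulus in $\mathcal K_l(A,b_1)$, we have $|\tau|<\varepsilon$, and $AH$ has an attracting stagnation vector of order $\ell$.

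*Proof*
Let $A_0,b_0,H_0$ be the matrix, the unit starting vector and the preconditioner of Theorem 2(a). Let $E$ be diagonal of order $l-2$, with distinct entries in $(\|A_0\|,1)$ and characteristic polynomial $\chi$. For $t>0$, put

$$A=\operatorname{diag}(A_0,E),\qquad b_1=\big(t\,\chi(A_0)^{-1}b_0;\ \mathbf 1\big).$$

Then $\chi(A)b_1=t(b_0;0)$. The residual polynomial $\chi/\chi(0)$ proves (a) for small $t$.

The space $\mathcal K_l(A,b_1)$ is spanned by $(b_0;0)$, $(A_0b_0;0)$ and the vectors $A^jb_1$ with $0\le j\le l-3$. As $t\to0$, these tend to a basis of $\mathcal K_2(A_0,b_0)\oplus\mathbb R^{l-2}$. The Ritz values for this limit space are $\pm\sqrt\beta$ and the entries of $E$. They are distinct and nonzero, and $\pm\sqrt\beta$ have the smallest modulus.

Hence the selected Ritz pairs tend, up to the signs of the vectors, to the two pairs of Theorem 2(a) and to $k-2$ eigenpairs of $E$. It follows that $\tau\to0$ and that $AH$ tends to a matrix of the form $\operatorname{diag}(A_0H_0,T')$. Lemma 3(b) completes the proof. □

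### 3.5. Stagnation with projected and with arbitrary vectors

The example of Theorem 2(a) satisfies the conclusion of [3, Theorem 5]. We now show that a restart length of order $\kappa$ is needed even under the hypothesis of that theorem. We use a second family of admissible pairs.

**Lemma 7**
Let $\xi_0,\dots,\xi_m$ be distinct positive numbers. Let $\omega_i\ne0$ be the values at zero of their Lagrange basis polynomials, and let $C=\sum_i|\omega_i|$. Assume that $0<\rho<1$ and $C<\frac12(\rho+\rho^{-1})$. Then

$$D=\rho\operatorname{diag}(\operatorname{sign}\omega_i),\qquad z=(|\omega_i|^{1/2})_{i=0}^m$$

form an admissible pair with $\|u\|^2<\rho^{-2}-1$. In addition, $z^TD\operatorname{diag}(\xi_i)^jz=0$ for $1\le j\le m$.

*Proof*
Interpolation gives $\sum_i\omega_i=1$ and $\sum_i\omega_i\xi_i^j=0$ for $1\le j\le m$. This proves the last assertion. Because $D^2=\rho^2I$,

$$\Delta=\frac{z^TD(I-D)^2z}{1-\rho^2}=\frac{\rho\,(1+\rho^2-2\rho C)}{1-\rho^2}>0.$$

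The bound on $\|u\|$ follows from (6). □

**Theorem 3**
Let $2\le\ell\le\kappa/6-1$. There is an indefinite $A\in\mathcal A_\kappa$ and an LMP built from projected vectors, with $k_+=k_-=1$, such that $AH$ has an attracting stagnation vector of order $\ell$.

*Proof*
The assumption implies $\kappa\ge18$. Let $m=\lfloor\ell/2\rfloor$, and let $\xi_0<\dots<\xi_m$ be the extreme points of the Chebyshev polynomial of degree $m$ for the interval $[9\delta^2,(1-2\delta)^2]$. The weights $\omega_i$ alternate in sign. Hence $C$ is the modulus of this polynomial at zero, when it is normalized to have maximum modulus one on the interval:

$$C=\cosh\Big(m\ln\frac{1+\delta}{1-5\delta}\Big).$$

Since $1/(\kappa-2)\le1/16<\ln3-1$, we have

$$2m\ln\frac{1+\delta}{1-5\delta}\le\frac{6\ell}{\kappa-5}\le1-\frac1{\kappa-5}<\ln3-\frac2{\kappa-2}\le\ln(3-6\delta).$$

Thus Lemma 7 applies with $\rho=(3-6\delta)^{-1/2}$, and it gives $\|u\|^2<2-6\delta$.

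Let $X=\operatorname{diag}(\sqrt{\xi_i})$. Its spectrum lies in $[3\delta,1-2\delta]$, where $(\lambda-\delta)(1-\lambda)\ge\delta(2-6\delta)$. Therefore (7) holds with $\epsilon=\delta$. With $G$ from Lemma 5, take

$$A=\operatorname{diag}(G,-G)\in\mathcal A_\kappa,\qquad S=[(e_1;0),\,(0;e_1)].$$

The two columns lie in the positive and negative invariant subspaces, respectively. We have $M=\operatorname{diag}(X,-X)$ and $U=\operatorname{diag}(u,u)$.

Apply Lemma 4 to the pair $\operatorname{diag}(D,D)$, $(z;z)$, with $x=(\alpha;\alpha)$. Assumption (iii) is immediate. The matrix $M$ has $2m+2>\ell$ distinct diagonal entries, and $(z;z)$ has no zero entry, which gives (i). In (ii), the odd moments cancel and the even ones vanish by Lemma 7. □

Finally, the term $2d$ in Theorem 1 is necessary up to a constant factor, even for a perfectly conditioned matrix.

**Theorem 4**
For every $\ell\ge1$, there is a symmetric indefinite $A$ with $A^2=I$ and an LMP with $k=\ell+2$ such that $AH$ has an attracting stagnation vector of order $\ell$.

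*Proof*
Use Lemma 7 with $m=\ell$, $\xi_i=R(i+1)$ for some $R>1$, and $\rho$ sufficiently small. The weights do not depend on $R$, so we may fix $D$, $z$ and $\alpha$ independently of $R$. With $X=\operatorname{diag}(\xi_i)$ and $V=(I-X^{-2})^{1/2}$, let

$$A=\begin{pmatrix}1&0&0\\0&-X^{-1}&V\\0&V&X^{-1}\end{pmatrix},$$

and let $S$ consist of the first $\ell+2$ coordinate vectors. Then $A^2=I$, $M=X$ and $U=[0,-XV]$. For large $R$, the vector $x'=-(XV)^{-1}(D-I)z$ has norm less than $\alpha$. Lemma 4 applies with $x=\big((\alpha^2-\|x'\|^2)^{1/2};x'\big)$. □

## 4. APPLICATION TO THE CHOICE OF THE RESTART LENGTH

### 4.1. Critical restart lengths

By Lemma 3(a), an attracting stagnation vector rules out convergence on an open set of right-hand sides. The examples of Theorems 2(b), 3 and 4 extend to larger $k$: append an identity block to $A$ and its coordinate vectors to $S$. Together with Theorem 1 and Lemma 1(c), this proves the bounds in Table I.

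Table I. Bounds on the critical restart length, for fixed $k$ and, in the first row, fixed $l$.

| Matrices | Vectors | $\ell_*$ exceeds | $\ell_*$ is at most |
|---|---|---|---|
| Indefinite, in $\mathcal A_\kappa$ | Ritz, $2\le k\le l$ | $2\nu-3$ | $2\lceil\nu\rceil+2$ |
| Indefinite, in $\mathcal A_\kappa$, $\kappa\ge18$ | Projected, $k\ge2$ | $\kappa/6-1$ | $2\lceil\nu\rceil$ |
| Indefinite, in $\mathcal A_\kappa$ | Arbitrary, $k\ge2$ | $\max\{2\nu-3,\,k-2\}$ | $2\lceil\nu\rceil+2k$ |
| Positive definite, in $\mathcal A_{\kappa^2}$ | Arbitrary, $k\ge1$ | $\nu-\frac32$ | $\lceil\nu\rceil$ |

We combine the first and last rows with (1), replacing $\kappa$ by $\sqrt\kappa$ in the last.

**Corollary 2**
Let $\kappa>1$. For indefinite matrices in $\mathcal A_\kappa$ and the Ritz-LMP with any fixed $2\le k\le l$,

$$|\ell_*-\kappa\ln2|<4.$$

For positive definite matrices in $\mathcal A_\kappa$ and any fixed number of arbitrary vectors,

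$$|\ell_*-\tfrac12\sqrt\kappa\,\ln2|<2.$$

As an illustration, consider GMRES(30), the method used in [3]. For $\kappa=40$, relation (1) gives $\lceil\nu\rceil=14$. The method therefore converges with every Ritz-LMP for every matrix in $\mathcal A_{40}$. For $\kappa=48$, we have $2\nu>33$. Theorem 2 then gives a matrix of order 34 in $\mathcal A_{48}$ for which the method stalls, although unpreconditioned GMRES(2) converges. By Lemma 3(b), the same preconditioner also causes stalling for all sufficiently close matrices, as would occur in a slowly varying sequence.

### 4.2. Scaling of the matrix

The LMP places $k$ eigenvalues at 1 regardless of the size of $A$, so the normalization $\|A\|\le1$ needs a comment. Replace $A\in\mathcal A_\kappa$ by $\sigma A$, with $\sigma>0$. This leaves $U$ unchanged and replaces $M$ by $\sigma M$. The hypotheses of Lemma 4 are unaffected, so all lower bounds in Table I remain valid.

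For the upper bounds, the preconditioned matrix divided by $\sigma$ is $L\operatorname{diag}(\sigma^{-1}I,M)L^{-1}$. The proof of Theorem 1(a) applies once $\tilde p$ also vanishes at $\sigma^{-2}$. To arrange this, multiply $\tilde p(\xi)$ by

$$\tfrac12\Big(1+T_m\big(1-2\sigma^2\xi\sin^2\tfrac\pi{2m}\big)\Big),\qquad m=\lceil\pi\sigma/2\rceil,$$

where $T_m$ is the Chebyshev polynomial. This factor equals 1 at zero, vanishes at $\sigma^{-2}$ and maps $[0,1]$ into $[0,1]$. The first three upper bounds in Table I thus increase by at most $2\lceil\pi\sigma/2\rceil$. In particular, the Ritz threshold is $\kappa\ln2+O(1)$ for every fixed $\sigma$.

### 4.3. Choice of the initial guess

The examples rely on a residual with a nonzero component in $\mathscr S$. A standard device from two-level methods removes this component (see [14]): start from $S(S^TAS)^{-1}S^Tb$ instead of zero. The initial residual is then $Pb\in\mathscr S^\perp$. By Lemma 1(a), this subspace is invariant under $AH$, which acts on it as the symmetric nonsingular matrix $M$. Hence GMRES(2) converges. This argument requires exact arithmetic, and it requires that $H$ be built from the matrix of the current system.

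## 5. CONCLUSIONS

For $\|A\|\le1$, $\|A^{-1}\|\le\kappa$ and a zero initial guess, we have determined the restart length that guarantees convergence of GMRES with right preconditioning by a Ritz-LMP. With at least two vectors, it is $\kappa\ln2$ up to an additive error below 4. Neither interlacing, nor $\tau=0$, nor projection of the vectors yields a guarantee with a restart length independent of $\kappa$. These are worst-case results, and they are consistent with the theorems and the experiments of [3]. They support the use of the corrected initial guess when the matrix is fixed.

Two constants remain undetermined. For projected vectors, we have located the coefficient of $\kappa$ only between $1/6$ and $\ln2$. For arbitrary vectors and fixed $\kappa$, we have located the coefficient of $k$ only between 1 and 2.

## REFERENCES

1. Morales JL, Nocedal J. Automatic preconditioning by limited memory quasi-Newton updating. *SIAM Journal on Optimization* 2000; **10**(4):1079–1096.
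2. Gratton S, Sartenaer A, Tshimanga J. On a class of limited memory preconditioners for large scale linear systems with multiple right-hand sides. *SIAM Journal on Optimization* 2011; **21**(3):912–935.
3. Gratton S, Mercier S, Tardieu N, Vasseur X. Limited memory preconditioners for symmetric indefinite problems with application to structural mechanics. *Numerical Linear Algebra with Applications* 2016. DOI: 10.1002/nla.2058.
4. Saad Y, Schultz MH. GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems. *SIAM Journal on Scientific and Statistical Computing* 1986; **7**(3):856–869.
5. Greenbaum A, Pták V, Strakoš Z. Any nonincreasing convergence curve is possible for GMRES. *SIAM Journal on Matrix Analysis and Applications* 1996; **17**(3):465–469.
6. Vecharynski E, Langou J. Any decreasing cycle-convergence curve is possible for restarted GMRES. arXiv:0907.3573, 2009.
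7. Duintjer Tebbens J, Meurant G. On the admissible convergence curves for restarted GMRES. Preprint.
8. Zavorin I, O'Leary DP, Elman H. Complete stagnation of GMRES. *Linear Algebra and its Applications* 2003; **367**:165–183.
9. Embree M. The tortoise and the hare restart GMRES. *SIAM Review* 2003; **45**(2):259–266.
10. Eisenstat SC, Elman HC, Schultz MH. Variational iterative methods for nonsymmetric systems of linear equations. *SIAM Journal on Numerical Analysis* 1983; **20**:345–357.
11. Simoncini V, Szyld DB. New conditions for non-stagnation of minimal residual methods. *Numerische Mathematik* 2008; **109**(3):477–487.
12. Cai XC, Zou J. Some observations on the $l^2$ convergence of the additive Schwarz preconditioned GMRES method. *Numerical Linear Algebra with Applications* 2002; **9**:379–397.
13. Gaul A, Gutknecht MH, Liesen J, Nabben R. A framework for deflated and augmented Krylov subspace methods. *SIAM Journal on Matrix Analysis and Applications* 2013; **34**(2):495–518.
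14. Tang JM, Nabben R, Vuik C, Erlangga YA. Comparison of two-level preconditioners derived from deflation, domain decomposition and multigrid methods. *Journal of Scientific Computing* 2009; **39**:340–370.
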